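# Viscous approximation of non-convex rate-independent control problems – Higher order Tikhonov terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knees, Meyer and Sievers proved that optimal controls of a finite dimensional non-convex rate-independent system can be approximated by viscous regularization, provided that one optimal state is Lipschitz continuous in time. Their control cost is the $H^1$-norm of the load. We ask how strong this norm may be. Using a feedback that anticipates the future error, we show that every Lipschitz solution of class $H^k$, $k\ge1$, is a vanishing viscosity limit with load corrections tending to zero in $H^{k+1}$. Consequently, if the stability constraints at both end points are suitably relaxed, the approximation theorem holds for $H^2$-costs under the same Lipschitz assumption. It holds for $H^s$-costs if the state also lies in $H^{s-1}$, and for every $s\geq 1$ if the energy is quadratic near the trajectory. The gain of one derivative is optimal for every $k\ge3/2$. In particular, for costs centered at a reference load, the theorem can fail for every $s>5/2$. For such costs and $s>3/2$, we also show that jumps of the optimal state, or an unrelaxed initial constraint, can destroy the convergence.

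## 1 Introduction

We consider the rate-independent system

$$0\in\partial\mathcal R(\dot z(t))+\nabla\mathcal E(z(t))-\ell(t),\qquad z(0)=z_0,\tag{RIS}$$

in $\mathbb R^n$, with a positively 1-homogeneous dissipation $\mathcal R$ and a possibly non-convex energy $\mathcal E$. Its solutions may jump and need not be unique. In contrast, the viscous system

$$0\in\partial\mathcal R(\dot z_\varepsilon(t))+\varepsilon\dot z_\varepsilon(t)+\nabla\mathcal E(z_\varepsilon(t))-\ell(t),\qquad z_\varepsilon(0)=z_0,\tag{RIS$_\varepsilon$}$$

has exactly one solution. Its limits for $\varepsilon\searrow0$ are normalized parametrized balanced viscosity (BV) solutions $(S,\hat t,\hat z)$, see Section 3. With $K:=\partial\mathcal R(0)$ and $s\ge1$, we study the problem

$$\left.\begin{aligned}\min\quad&j(\hat z(S))+\tfrac\beta2\|\ell-\ell_d\|_{H^s}^2\\ \text{s.t.}\quad&\ell\in H^s,\quad(S,\hat t,\hat z)\text{ is a normalized parametrized BV solution for }\ell,\\&\ell(0)-\nabla\mathcal E(z_0)\in K,\quad\ell(T)-\nabla\mathcal E(\hat z(S))\in K.\end{aligned}\right\}\tag{OCP}$$

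Knees, Meyer and Sievers [KMS21] treat $s=1$ and $\ell_d=0$. They show that minimizers of the corresponding viscous problems accumulate at minimizers of (OCP), if one optimal state is Lipschitz continuous in physical time. Larger values of $s$ arise as soon as one wants to penalize the acceleration of the load. Our question is: *for which $s$ does the viscous approximation remain correct?*

The difficulty is *reverse approximation*. A given solution $z$ has to be recovered by viscous solutions whose loads converge in $H^s$. The obvious load $\ell+\varepsilon\dot z$ has one derivative less than $z$. The load $\ell+\eta(z-z_\varepsilon)$ obtained from the penalization in [KMS21] is only as regular as $z$. Since $z$ typically has a kink when it starts to slip, neither load lies in $H^2$ in general. Our results are the following.

1. For a Lipschitz solution $z\in H^k$, $k\geq 1$, the load correction can be made to vanish in $H^{k+1}$. If $\mathcal E$ is quadratic near the trajectory, it can be made to vanish in every Sobolev norm (Theorem 4.2). This gives convergence of optimal controls for $s\le k+1$, respectively for all $s$, when one optimal state is of this kind and both end point constraints are suitably relaxed (Theorem 6.1).
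2. For every $k\ge3/2$ and $s>k+1$, there is a planar problem with smooth energy and a Lipschitz optimal state in $H^k$ for which no accumulation point of viscous minimizers is optimal (Theorem 6.2).
3. For $s>3/2$, the same failure can be caused by a jump of the optimal state, or by keeping the initial constraint exact as in [KMS21] (Theorem 6.2).

The counterexamples use a polynomial reference load $\ell_d\neq0$. For the class (OCP), with relaxed constraints and the Lipschitz assumption alone, the admissible integer orders are therefore exactly $s=1$ and $s=2$.

We next describe the relation to earlier work. Parametrized BV solutions were developed in [EM06, MRS12], and existence of optimal controls for them is shown in [KT18]. Reverse approximation of energetic solutions by time discretization is due to [MR09]. Viscous regularization of convex control problems is studied in [SWW17, MW20]. For non-convex energies, the closest result is [KMS21, Theorem 6.3]; see also the dissertation [And25]. The extension proposed in [KMS21, Remark 6.4] and examined in [AM23] concerns loads that are rougher than $H^1$. We are not aware of earlier results in the opposite direction.

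Our feedback leads to a boundary value problem in time. In this respect it resembles elliptic regularization [MO08], and its restriction to low frequencies is borrowed from nudging [AOT14]. The example in item 2 is a *folded node*. It is classical that folded nodes carry a continuum of singular canards, whereas maximal canards of the regularized system are scarce [Ben90, SW01]. Canards in regularized friction appear in [BBK17]. Here we need an obstruction that is uniform over $\varepsilon$-dependent loads and has the exact regularity exponent. We prove it directly, using a doubling of variables as in [IL90].

**Plan of the paper** Section 2 contains the assumptions, and Section 3 recalls the facts we use about the state system. Recovery sequences are constructed in Section 4, and Section 5 presents three obstructions. Section 6 applies both to (OCP). An appendix lists some inequalities for Hölder norms.

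## 2 Notation and standing assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(0,T;\mathbb R^n)$. The space $H^s=H^s(0,T;\mathbb R^n)$ consists of the restrictions of functions in $H^s(\mathbb R;\mathbb R^n)$. In (OCP) it may carry any equivalent Hilbert norm. It embeds compactly into the Hölder space $C^q$ for $0\le q<s-1/2$. The projection onto a closed convex set $A$ is $\Pi_A$, and $c,C>0$ are generic constants.

**Energy** The function $\mathcal E\in C^2(\mathbb R^n)$ has a locally Lipschitz Hessian and satisfies $\mathcal E(z)\ge c|z|^2-C$.

**Dissipation** The function $\mathcal R:\mathbb R^n\to[0,\infty]$ is proper, convex, lower semicontinuous and positively 1-homogeneous, with $\mathcal R(v)\ge c|v|$. Hence $K$ is closed and convex, $0\in\operatorname{int}K$, and $\partial\mathcal R(v)\subset K$ for all $v$.

**Data in the optimization problem** We fix $z_0\in\mathbb R^n$, $T>0$, $\beta>0$, $s\ge1$ and $\ell_d\in H^s$. The function $j:\mathbb R^n\to\mathbb R$ is continuous and bounded from below.

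## 3 The state system

For $\ell\in H^1$, the system (RIS$_\varepsilon$) has a unique solution $z_\varepsilon\in H^2$ by [KMS21, Proposition 3.1]. It is equivalent to

$$\varepsilon\dot z_\varepsilon=(\mathrm{id}-\Pi_K)\big(\ell-\nabla\mathcal E(z_\varepsilon)\big),\qquad z_\varepsilon(0)=z_0.\tag{3.1}$$

We use the solution concept for (RIS) in the form of [KMS21, Lemma 3.10].

**Definition 3.1.** *A triple $(S,\hat t,\hat z)$, with $(\hat t,\hat z)$ Lipschitz on $[0,S]$, is a normalized parametrized BV solution for $\ell$ if $\hat t(0)=0$, $\hat t(S)=T$, $\hat z(0)=z_0$, and the following holds. With $\hat\xi:=\ell\circ\hat t-\nabla\mathcal E(\hat z)$ and some measurable $\hat\lambda\ge0$, almost everywhere*

$$\hat t'\ge0,\quad\hat t'+\mathcal R(\hat z')+|\hat z'|\operatorname{dist}(\hat\xi,K)=1,\quad\hat\xi\in\partial\mathcal R(\hat z')+\hat\lambda\hat z',\quad\hat\lambda\hat t'=0.$$

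**Theorem 3.2** ([KMS21, Theorem 3.5])**.** *Let $\ell_\varepsilon\rightharpoonup\ell$ in $H^1$ as $\varepsilon\searrow0$. Along a subsequence, suitable reparametrizations of the viscous solutions $z_\varepsilon$ converge uniformly to a normalized parametrized BV solution $(S,\hat t,\hat z)$ for $\ell$, and $z_\varepsilon(T)\to\hat z(S)$.*

A *Lipschitz solution* is a function $z\in W^{1,\infty}(0,T;\mathbb R^n)$ that satisfies (RIS) almost everywhere. By continuity, $\xi:=\ell-\nabla\mathcal E(z)$ then lies in $K$ at all times. Moreover, $\mathcal R(\dot z)=\langle\xi,\dot z\rangle$ is bounded. Parametrizing by $t+\int_0^t\mathcal R(\dot z)$ identifies Lipschitz solutions with the normalized parametrized BV solutions for which $\operatorname{ess\,inf}\hat t'>0$. These are the solutions in [KMS21, Assumption 5.2].

## 4 Reverse approximation

Throughout this section, $z$ is a Lipschitz solution for a load $\ell\in H^1$, and $\xi=\ell-\nabla\mathcal E(z)$. Choose $\tilde{\mathcal E}\in C^2(\mathbb R^n)$ that agrees with $\mathcal E$ near $z([0,T])$ and whose Hessian is bounded by $M_2$ and Lipschitz with constant $M_3$. A smooth cut-off of $\mathcal E$ will do. If $\mathcal E$ is a quadratic polynomial near $z([0,T])$, we take this polynomial and $M_3=0$. Set

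$$M:=\tfrac12M_3\|\dot z\|_{L^\infty},\qquad\eta:=1+\tfrac12M_2,\qquad\mu:=1+M.$$

For $N\ge1$, let $P_N$ be the componentwise $L^2$-projection onto the span of $\cos(i\pi t/T)$, $0\le i\le N$. Parseval's identity and interpolation give

$$\|y-P_Ny\|\le\frac T{\pi N}\|\dot y\|,\qquad\|P_Ny\|_{H^q}\le C_qN^q\|P_Ny\|\qquad(y\in H^1,\ q\ge0).\tag{4.1}$$

We seek the viscous solution in the form $z+y$, with load $\ell+r$ and

$$r(t):=\varepsilon w(t)-\eta\,y(T)-\mu\int_t^TP_Ny(t')\,dt'.\tag{4.2}$$

Here $w$ is a smooth approximation of $\dot z$. The integration gains a derivative. Since it extends over the future, the existence of $y$ requires proof.

**Lemma 4.1.** *Let $w\in C^\infty([0,T];\mathbb R^n)$ and $2MT^2\le\pi^2N^2\varepsilon$. Then there is $y\in H^1$ with $y(0)=0$ such that, with $r$ from (4.2),*

$$0\in\partial\mathcal R(\dot z+\dot y)+\varepsilon(\dot z+\dot y)+\nabla\tilde{\mathcal E}(z+y)-\ell-r\quad\text{a.e.},\tag{4.3}$$

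$$\|\dot y\|\le2\|w-\dot z\|,\qquad|y(T)|^2+\|P_Ny\|^2\le2\varepsilon\|w-\dot z\|^2.\tag{4.4}$$

*Proof.* *(i) A fixed point problem.* For $g\in L^2$, we minimize

$$\int_0^T\Big(\mathcal R(\dot z+\dot y)+\frac\varepsilon2|\dot z+\dot y-w|^2+\langle g-\xi,\dot y\rangle\Big)dt+\frac\eta2|y(T)|^2+\frac\mu2\|P_Ny\|^2$$

over all $y\in H^1$ with $y(0)=0$. As a function of $\dot y\in L^2$, this functional is strongly convex, lower semicontinuous and finite at $0$. It has a unique minimizer $y[g]$, and $g\mapsto y[g]$ is Lipschitz from $L^2$ to $H^1$. All terms except the first are differentiable, so the optimality condition is

$$\xi-g+r-\varepsilon(\dot z+\dot y)\in\partial\mathcal R(\dot z+\dot y)\quad\text{a.e.}\tag{4.5}$$

The map $\mathcal Tg:=\nabla\tilde{\mathcal E}(z+y[g])-\nabla\tilde{\mathcal E}(z)$ is continuous and compact on $L^2$, and its fixed points yield (4.3). By Schaefer's fixed point theorem, it suffices to prove (4.4) for $y=y[g]$ whenever $g=\vartheta\mathcal Tg$ with $\vartheta\in[0,1]$. Indeed, this bounds all such $g$, since $|g|\le M_2|y|$.

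*(ii) The a priori estimate.* We compare (4.5) with $\xi\in\partial\mathcal R(\dot z)$. Monotonicity of $\partial\mathcal R$ gives $\varepsilon|\dot y|^2+\langle g,\dot y\rangle\le\langle r-\varepsilon\dot z,\dot y\rangle$. Inserting (4.2) and integrating by parts, we obtain

$$\varepsilon\|\dot y\|^2+\eta|y(T)|^2+\mu\|P_Ny\|^2+\int_0^T\langle g,\dot y\rangle\,dt\le\varepsilon\|w-\dot z\|\,\|\dot y\|.\tag{4.6}$$

The function $B:=\tilde{\mathcal E}(z+y)-\tilde{\mathcal E}(z)-\langle\nabla\tilde{\mathcal E}(z),y\rangle$ satisfies $B(0)=0$, $B\ge-\frac12M_2|y|^2$, and

$$\dot B=\langle\mathcal Tg,\dot y\rangle+\langle\mathcal Tg-\nabla^2\tilde{\mathcal E}(z)y,\dot z\rangle\le\langle\mathcal Tg,\dot y\rangle+M|y|^2.$$

Using $0\le\vartheta\le1$, then (4.1) and the condition on $N$, we find

$$\int_0^T\langle g,\dot y\rangle\,dt\ge-\frac{M_2}2|y(T)|^2-M\|y\|^2\ge-\frac{M_2}2|y(T)|^2-M\|P_Ny\|^2-\frac\varepsilon2\|\dot y\|^2.$$

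Thus (4.6) implies

$$\tfrac\varepsilon2\|\dot y\|^2+|y(T)|^2+\|P_Ny\|^2\le\varepsilon\|w-\dot z\|\,\|\dot y\|,$$

and (4.4) follows. □

**Theorem 4.2** (Reverse approximation with a gain of one derivative)**.** *Let $z$ be a Lipschitz solution for $\ell\in H^1$, with $z\in H^k$ for some real $k\ge1$. Then there are $r_\varepsilon\in C^\infty([0,T];\mathbb R^n)$ such that the viscous solutions $z_\varepsilon$ for $\ell_\varepsilon:=\ell+r_\varepsilon$ satisfy*

$$r_\varepsilon\to0\ \text{ in }H^{k+1},\qquad z_\varepsilon\to z\ \text{ in }H^1,$$

$$\operatorname{dist}\big(\ell_\varepsilon(t)-\nabla\mathcal E(z_\varepsilon(t)),K\big)=o(\sqrt\varepsilon)\quad\text{for }t\in\{0,T\}.\tag{4.7}$$

*If $\mathcal E$ is a quadratic polynomial near $z([0,T])$, one can in addition achieve $r_\varepsilon\to0$ in $H^q$ for all $q$.*

*Proof.* Extend $\dot z$ to a function in $H^{k-1}(\mathbb R;\mathbb R^n)$, and define $w_N$ by restricting its Fourier transform to $[-N,N]$. Dominated convergence and the Cauchy–Schwarz inequality give

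$$\|w_N-\dot z\|=o(N^{1-k}),\qquad\|w_N\|_{H^{k+1}}=o(N^2),\qquad\|w_N\|_{L^\infty}\le CN^{1/2}.$$

Apply Lemma 4.1 with $w=w_N$ and $N=\lceil C_0\varepsilon^{-1/2}\rceil$, where $C_0$ is fixed and large enough. Call the resulting functions $y_\varepsilon$ and $r_\varepsilon$. By (4.4), $y_\varepsilon\to0$ in $H^1$. For small $\varepsilon$, we may therefore replace $\tilde{\mathcal E}$ by $\mathcal E$ in (4.3), so that $z_\varepsilon=z+y_\varepsilon$.

From (4.1), (4.2) and (4.4) we get, for $q\ge0$,

$$\|r_\varepsilon-\varepsilon w_N\|_{H^{q+1}}\le C_q\big(|y_\varepsilon(T)|+\|P_Ny_\varepsilon\|_{H^q}\big)\le C_qN^q\sqrt\varepsilon\,\|w_N-\dot z\|.\tag{4.8}$$

Taking $q=k$ gives $\|r_\varepsilon\|_{H^{k+1}}=o(\varepsilon N^2)+o(\sqrt\varepsilon N)=o(1)$. Taking $q=0$ gives $\|r_\varepsilon\|_{L^\infty}+|y_\varepsilon(T)|=o(\sqrt\varepsilon)$. Since $\xi(t)\in K$, the distance in (4.7) is at most $|r_\varepsilon(t)|+C|y_\varepsilon(t)|$. This proves (4.7).

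In the quadratic case $M=0$, so Lemma 4.1 allows $N=\lceil|\log\varepsilon|\rceil$. All assertions then follow from (4.4), (4.8) and $\|w_N\|_{H^q}\le C_qN^q$. □

For $s<3/2$, the initial constraint can be met exactly.

**Corollary 4.3.** *Let $z$ be a Lipschitz solution for $\ell\in H^s$, $1\le s<3/2$. Then there are loads $\ell_\varepsilon\to\ell$ in $H^s$ with $z_\varepsilon(T)\to z(T)$, (4.7), and $\ell_\varepsilon(0)-\nabla\mathcal E(z_0)\in K$.*

*Proof.* For small $\delta>0$, compress $(\ell,z)$ affinely in time onto $[\delta,T]$. On $[0,\delta]$, take the state $z_0$ and the load $\ell(0)-(\delta-t)\xi(0)$. This defines a Lipschitz solution with end state $z(T)$, for a load $\ell^\delta$ with

$$\ell^\delta(0)-\nabla\mathcal E(z_0)=(1-\delta)\xi(0)\in\operatorname{int}K.$$

Since $s-1<1/2$, extension by zero is bounded on $H^{s-1}$, and $\mathbf 1_{(0,\delta)}\to0$ in this space. Translations and dilations are strongly continuous on $H^{s-1}(\mathbb R)$, so $\ell^\delta\to\ell$ in $H^s$. For fixed $\delta$, the loads given by Theorem 4.2 satisfy the exact initial constraint when $\varepsilon$ is small. It remains to let $\delta=\delta(\varepsilon)$ tend to zero slowly enough. □

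## 5 Obstructions to reverse approximation

The energies in this section are polynomials on the ball $|z|\le2$. Outside it they are extended in any smooth way compatible with Section 2. Limits are taken along an arbitrary sequence $\varepsilon\searrow0$.

### 5.1 The initial constraint

**Example 5.1.** Let $n=T=1$, $\mathcal R=|\cdot|$, $\mathcal E(z)=-z^2/2$ and $z_0=0$. Then $z(t)=t$ solves (RIS) for $\ell(t)=1-t$. Suppose that $\ell_\varepsilon\to\ell$ in $C^1$ and $\ell_\varepsilon(0)\in K=[-1,1]$. For small $\varepsilon$, the load $\ell_\varepsilon$ decreases and stays in $K$. Hence $z_\varepsilon\equiv0$, and $z_\varepsilon(1)\not\to z(1)$.

### 5.2 A solution with a jump

Let $n=2$, $T=1$ and $\mathcal C:=\{v:|v_2|\le v_1\}$. Set $\mathcal R(v)=v_1$ on $\mathcal C$ and $\mathcal R=\infty$ elsewhere, so that $K=(1,0)-\mathcal C$. Let

$$\mathcal E(z)=z_1h^3,\quad h:=z_2-\tfrac12z_1^2,\qquad\ell(t)=(t,0),\qquad z_0=(-1,\tfrac12),\quad z_d=(1,\tfrac12).$$

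The gradient of $\mathcal E$ vanishes on the parabola $h=0$. Put $(\hat t,\hat z)(\sigma)=(\sigma,z_0)$ on $[0,1]$, and

$$\hat t(\sigma)=1,\qquad\hat z(\sigma)=\big(\sigma-2,\tfrac12(\sigma-2)^2\big)\qquad\text{on }[1,3].$$

This satisfies Definition 3.1 with $\hat\lambda=0$. It ends at $z_d$ and fulfills both constraints in (OCP).

**Proposition 5.2.** *For these data, there are no loads $\ell_\varepsilon\to\ell$ in $C^1$ with $z_\varepsilon(1)\to z_d$.*

*Proof.* Suppose there are. Write $z=z_\varepsilon$, $u:=\ell_\varepsilon-(1,0)$, $\psi:=u_1+|u_2|$ and $\delta:=\|\ell_\varepsilon-\ell\|_{C^1}$. Then $\psi\le2\delta$ and $\dot\psi\ge1-2\delta$ almost everywhere. Since $\dot z\in\mathcal C$, the trajectory lies in $(z_0+\mathcal C)\cap(z(1)-\mathcal C)$. For small $\varepsilon$, this set is contained in the ball $|z|<2$. Equation (3.1) becomes

$$\varepsilon\dot z=\Pi_{\mathcal C}F,\qquad F:=u-\nabla\mathcal E(z)=\big(u_1+h^2(3z_1^2-h),\ u_2-3z_1h^2\big).$$

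From $\langle F,\dot z\rangle\ge0$ we get $\frac d{dt}\mathcal E(z)\le\langle u,\dot z\rangle\le2\delta\dot z_1$. As $\mathcal E(z_0)=\mathcal E(z_d)=0$, it follows that $\mathcal E(z)\to0$ uniformly. Thus $h\to0$ uniformly on the set of times where $|z_1|\ge1/2$.

While $z_1$ moves from $-1$ to $-1/2$, the component $z_2$ decreases by $3/8+o(1)$. So there is a time $t_1$ with $z_1\le-1/2$ and $\dot z_2<0$. At this time $F_2<0$, and hence $u_2(t_1)<0$.

After $z_1$ reaches $1/2$, the components $z_1$ and $z_2$ increase by $1/2+o(1)$ and $3/8+o(1)$. So there is a time $t_2>t_1$ with $z_1\ge1/2$ and $\dot z_2>\dot z_1/2$. At this time $F-\varepsilon\dot z$ is a non-negative multiple of $(-1,1)$, which gives $u_1\le F_1<2F_2\le2u_2$ and $u_2>0$. Therefore

$$\psi(t_2)\le3u_2(t_2)\le3\delta(t_2-t_1),\qquad\psi(t_1)\le(5\delta-1)(t_2-t_1)<0.$$

Thus $\psi<0$ on $[0,t_1]$, which means $\ell_\varepsilon\in K$ there. It follows that $z\equiv z_0$ on $[0,t_1]$, contradicting $\dot z_2(t_1)<0$. □

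### 5.3 A folded node

Fix a non-integer $\nu>1$, and put $\gamma:=1/(1+\nu)$ and $\alpha:=2-\gamma$. We shift the time interval to $[-b,b]$, with $b$ chosen below. In $\mathbb R^2$, let

$$\mathcal R=|\cdot|,\qquad\mathcal E(z)=-z_1z_2+\frac{4-\gamma}6z_1^3,\qquad\ell(t)=\Big(1-\frac{2+\gamma}2t^2,\ t\Big).\tag{5.1}$$

Near $(t,z)=(0,0)$, we define

$$\rho:=|\ell(t)-\nabla\mathcal E(z)|,\quad e:=\frac{\ell(t)-\nabla\mathcal E(z)}\rho,\quad a:=\langle\nabla^2\mathcal E(z)e,e\rangle,\quad p:=\langle\dot\ell(t),e\rangle.\tag{5.2}$$

With $\partial_e:=\langle e,\nabla_z\rangle$, we have $\partial_t\rho=p$ and $\partial_e\rho=-a$. At the origin $e=(1,0)$, and up to terms of second order,

$$\rho=1+z_2,\qquad a=\alpha z_1-2t,\qquad p=z_1-(1+\gamma)t.\tag{5.3}$$

**Lemma 5.3.** *For small $b>0$, the inclusion in (RIS) has a solution $z^*\in C^1([-b,b];\mathbb R^2)$ with $z^*(0)=0$, along which*

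$$\rho=1,\quad\dot z^*=\lambda^*e,\quad a\lambda^*=p,\quad\lambda^*>0,\quad\lambda^*(0)=1,\quad ta<0\ \text{ for }t\ne0.$$

*It lies in $H^k$ for all $k<\nu+1/2$, but is not of class $C^q$ near $0$ for any $q>\nu$.*

*Proof.* The analytic vector field $-(a,pe)$ in $(t,z)$-space is tangent to the surface $\rho=1$. In the coordinates $(t,z_1)$ on this surface, its linear part is

$$\begin{pmatrix}2&-\alpha\\1+\gamma&-1\end{pmatrix}.$$

The eigenvalues are $\gamma$ and $\nu\gamma$, with eigenvectors $(1,1)$ and $(1,d)$, where $d=(1+\gamma)/\alpha\ne1$. By Poincaré's theorem [Arn88, Chapter 5], an analytic planar node with non-integer eigenvalue ratio $\nu>1$ is analytically linearizable. So there are analytic coordinates $(u_1,u_2)$ in which the field is $(\gamma u_1,\nu\gamma u_2)$ and

$$(t,z_1)=u_1(1,1)+u_2(1,d)+O(|u|^2).$$

The invariant $C^1$-curve $u_2=(u_1)_+^\nu$ is the graph of a function $z^*(t)$ with $\dot z_1^*(0)=1$. Along it, $a=-\gamma t+o(t)$, and $\dot z^*=(p/a)e$ for $t\ne0$. This proves the displayed properties. They imply the inclusion, since $\ell-\nabla\mathcal E(z^*)=\dot z^*/|\dot z^*|$.

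To determine the regularity, use $(t,u_2)$ as coordinates on the surface. Then $z=\bar z(t)+u_2Z(t,u_2)$, with $\bar z$ and $Z$ analytic and $Z_1(0,0)=d-1$. For $t>0$, substitute $u_2=tv$. Then $u_1=tW(t,v)$, with $W$ analytic and $W(0,0)=1$, and the curve is given by $v=t^{\nu-1}W(t,v)^\nu$. The analytic implicit function theorem, with $t^{\nu-1}$ treated as an independent variable, yields

$$z^*(t)=\bar z(t)+t_+^\nu\,Y(t,t_+^{\nu-1}),\qquad Y\text{ analytic},\quad Y(0,0)\ne0.$$

The $i$-th derivative of the last term is $O(t^{\nu-i})$ for every $i$. Under a smooth dyadic partition of unity, its piece at $t\sim2^{-l}$ therefore has $H^k$-norm $O(2^{-l(\nu+1/2-k)})$. These norms are summable for $k<\nu+1/2$. Finally, the last term vanishes for $t\le0$. If it were of class $C^q$, it would be $O(t^q)$, which is false for $q>\nu$. □

By Theorem 4.2, $z^*$ can be recovered with loads converging in $C^q$ for any $q<\nu+1$. This exponent is sharp.

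**Theorem 5.4.** *Consider (5.1) with initial state $z^*(-b)$, and let $q>\nu+1$. There are no loads $\ell_\varepsilon$ that are bounded in $C^q$, converge uniformly to $\ell$, and satisfy $z_\varepsilon(b)\to z^*(b)$.*

*Proof.* Suppose there are. After decreasing $q$, we may assume

$$q=2+\kappa,\qquad\kappa=m+\theta,\qquad m=\lfloor\nu-1\rfloor,\qquad\nu-1-m<\theta<1.$$

From now on, $\rho,e,a,p$ are defined by (5.2) with $\ell_\varepsilon$ in place of $\ell$. Since $\ell_\varepsilon\to\ell$ in $C^2$, they converge in $C^1$ near the graph of $z^*$. Write $z=z_\varepsilon$, and put $\lambda:=(\rho-1)/\varepsilon$ along $z$. By (3.1),

$$\dot z=\lambda_+e,\qquad\varepsilon\dot\lambda=p-a\lambda_+.\tag{5.4}$$

Where $\lambda>0$, the function $\lambda$ is of class $C^{m+2}$. We will show that $z_\varepsilon$ is bounded in $C^{\kappa+1}$ near $t=0$.

*(i) Away from $t=0$.* We claim that, locally on $0<|t|<b$, we have $z\to z^*$ and $\lambda\to\lambda^*$ uniformly, and $\lambda$ is bounded in $C^{m+1}$.

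Fix $b'\in(0,b)$ and a tube around the graph of $z^*$ over $[-b,-b']$ in which $c\le a,p\le C$. We argue up to the first exit from this tube. We have $\varepsilon\lambda(-b)\to0$, and $\varepsilon\dot\lambda\ge c$ whenever $\lambda\le0$. So $\lambda\ge0$ from a time $t_*=-b+o(1)$ on, with $\varepsilon\lambda(t_*)\to0$. For $t\ge t_*$,

$$\lambda(t)=\lambda(t_*)\exp\Big(-\frac1\varepsilon\int_{t_*}^ta\Big)+\frac1\varepsilon\int_{t_*}^t\exp\Big(-\frac1\varepsilon\int_{t'}^ta\Big)p(t')\,dt'.$$

The first term tends to zero in $L^1$, and the second is bounded. Hence $|z(t)-z(t')|\le C|t-t'|+o(1)$. The same formula now shows that $\lambda_+-p/a\to0$ in $L^1$, and uniformly away from $-b$. Gronwall's lemma for the equation $\dot z^*=(p/a)e$ gives $z\to z^*$ uniformly. In particular, no exit occurs for small $\varepsilon$.

On $[b',b]$, both $a$ and $p$ are negative. The same argument applies backward in time, starting from $z(b)\to z^*(b)$.

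For the derivative bounds, suppose that $\lambda$ is locally bounded in $C^{i-1}$, where $1\le i\le m+1$. Then $z$, $a$ and $p$ are locally bounded in $C^i$. Differentiating (5.4) shows that $\varepsilon\lambda^{(i+1)}+a\lambda^{(i)}$ is locally bounded. By the mean value theorem, each fixed compact subinterval contains a point at which $\lambda^{(i)}$ is bounded. Since $a$ has the sign of $-t$, this bound propagates toward $t=0$. The claim follows by induction.

*(ii) The speed stays close to one.* Where $\lambda>0$, differentiation of (5.4) gives

$$\dot a=g(t,z,\lambda),\qquad\varepsilon\ddot\lambda+a\dot\lambda+f(t,z,\lambda)=0,\tag{5.5}$$

with $g:=\partial_ta+\lambda\partial_ea$ and $f:=\lambda g-\partial_tp-\lambda\partial_ep$. These are polynomials in $\lambda$ whose coefficients are bounded in $C^\kappa$ as functions of $(t,z)$. By (5.3), at $(t,z)=(0,0)$ they converge to

$$g^0(\lambda)=-\gamma+\alpha(\lambda-1),\qquad f^0(\lambda)=\gamma(\nu-1)(\lambda-1)+\alpha(\lambda-1)^2.$$

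Fix $\delta\in(0,1)$ such that $|g^0+\gamma|\le\gamma/4$ and $\int_1^\lambda f^0\ge c(\lambda-1)^2$ for $|\lambda-1|\le\delta$.

We take $\sigma>0$ small, and then $\varepsilon$ small. The symbol $\omega$ denotes non-negative quantities with $\lim_{\sigma\to0}\limsup_{\varepsilon\to0}\omega=0$. Constants $C$ are independent of $\sigma$ and $\varepsilon$, whereas $C_\sigma$ may depend on $\sigma$. We claim that

$$|z|\le C\sigma,\qquad\varepsilon\dot\lambda^2+(\lambda-1)^2\le\omega\tag{5.6}$$

on $[-\sigma,\sigma]$. By (i), this holds at $\pm\sigma$, and $a(-\sigma)>0>a(\sigma)$. Starting from either end, as long as $|\lambda-1|\le\delta$ and $|t|\le2\sigma$, we have $|z|\le C\sigma$ and $-1\le\dot a\le-\gamma/2$.

Let $t_1<\sigma$ be the first time after $-\sigma$ at which $a=0$ or $|\lambda-1|=\delta$. Define

$$H:=\frac\varepsilon2\dot\lambda^2+\int_1^\lambda f(t_1,z(t_1),\lambda')\,d\lambda'.$$

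Then $H(-\sigma)\le\omega$. As long as $|\lambda-1|\le\delta$, the choice of $\delta$ and (5.5) give

$$\varepsilon\dot\lambda^2+(\lambda-1)^2\le C(H+\omega),\qquad\dot H\le-a\dot\lambda^2+C|t-t_1|^\theta|\dot\lambda|.\tag{5.7}$$

On $[-\sigma,t_1]$ we have $a\ge\frac\gamma2(t_1-t)$, so Young's inequality yields $\dot H\le C(t_1-t)^{2\theta-1}$. Integration proves (5.6) on this interval. In particular, $a(t_1)=0$.

For $t_1\le t\le t_1+\sqrt\varepsilon$, and as long as $|\lambda-1|\le\delta$, we have $|a|\le\sqrt\varepsilon$. Then (5.7) gives

$$\dot H\le2\sqrt\varepsilon\,\dot\lambda^2+C\varepsilon^{\theta-1/2}\le C\varepsilon^{-1/2}(H+\omega).$$

By Gronwall's lemma, (5.6) persists up to $t_1+\sqrt\varepsilon$. Hence $a<0$ on $(t_1,t_1+\sqrt\varepsilon]$.

Let $t_2\ge t_1$ be the last time before $\sigma$ at which $a=0$ or $|\lambda-1|=\delta$. The argument for $t_1$, with time reversed, gives (5.6) on $[t_2,\sigma]$ and $a(t_2)=0$. At both $t_1$ and $t_2$, we thus have

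$$|\rho-1|\le2\varepsilon,\qquad a=0,\qquad|p|=\varepsilon|\dot\lambda|\le\omega\sqrt\varepsilon.$$

The linear part in (5.3) is invertible, because $\alpha(1+\gamma)-2=\gamma(1-\gamma)\ne0$. So the maps $(t,z)\mapsto(\rho,a,p)$ are uniformly bi-Lipschitz on a fixed ball around the origin. It follows that $t_2-t_1\le\omega\sqrt\varepsilon\le\sqrt\varepsilon$. Since $a(t_2)=0$, this forces $t_2=t_1$, and (5.6) is proved.

*(iii) A Hölder estimate.* Let $\|u\|_{q'}$ denote the norm of $u(\sigma\,\cdot)$ in $C^{q'}([-1,1])$. Put $X:=1+\|\lambda-1\|_\kappa$, which is finite for each $\varepsilon$. By (5.6), $\|\lambda-1\|_0\le\omega$ and $\|z/\sigma\|_1\le C$. The equation $\dot z=\lambda e$, together with (A.2) and (A.4), gives $\|z/\sigma\|_{\kappa+1}\le C(X+\|z/\sigma\|_\kappa)$. By (A.1),

$$\|z/\sigma\|_{\kappa+1}\le CX.\tag{5.8}$$

Each coefficient $\phi(t,z)$ of $f-f^0$ or $g-g^0$ is bounded in $C^\kappa$, and $\phi(0,0)\to0$. Hence $\phi(\sigma\,\cdot,\sigma\,\cdot)$ has $C^\kappa$-norm at most $\omega$ on any fixed ball. Along $z$, (A.4) and (5.8) give $\|\phi\|_0\le\omega$ and $\|\phi\|_\kappa\le\omega X$. For $G:=\dot a+\gamma$ and $F:=f-\gamma(\nu-1)(\lambda-1)$, we infer from (A.2) that

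$$\|G\|_0\le\omega,\qquad\|G\|_\kappa\le CX,\qquad\|F\|_\kappa\le\omega X.$$

Differentiating (5.5) $m$ times, we see that $u:=\sigma^m(\lambda-1)^{(m)}$ solves

$$\varepsilon\ddot u+a\dot u+\gamma(\nu-1-m)u=h,\qquad h:=-\sigma^m\Big(F^{(m)}+\sum_{i=0}^{m-1}\binom m{i+1}G^{(i)}\lambda^{(m-i)}\Big).\tag{5.9}$$

By (A.3), $\|h\|_\theta\le\omega X$.

Let $L$ be the supremum of $(u(t)-u(t'))\,\sigma^\theta|t-t'|^{-\theta}$ over $t\ne t'$ in $[-\sigma,\sigma]$. If $L>0$, it is attained, because $u\in C^1$. Consider a maximizing pair.

- If $|t-t'|\ge\sigma/2$, then $L\le4\|u\|_0\le\omega X$ by (A.1).
- If $|t-t'|<\sigma/2$ and one of the points is $\pm\sigma$, then $L\le C_\sigma$ by (i).
- Otherwise both points are interior. With $D:=u(t)-u(t')>0$, maximality gives $\dot u(t)=\dot u(t')=\theta D/(t-t')$. Translating both points simultaneously gives $\ddot u(t)\le\ddot u(t')$. Since $\dot a\le-\gamma+\omega$, subtracting (5.9) at the two points yields
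$$h(t)-h(t')\le-\big(\gamma(\kappa+1-\nu)-\omega\big)D.$$
As $\kappa+1>\nu$, we obtain $L\le C\|h\|_\theta\le\omega X$.

In all cases, $X\le C(1+L)\le C_\sigma+\omega X$. For a fixed small $\sigma$, the quantity $X$ is therefore bounded as $\varepsilon\searrow0$. By (5.8) and (i), $z^*$ is of class $C^{\kappa+1}$ on $[-\sigma,\sigma]$. This contradicts Lemma 5.3. □

## 6 Approximation of optimal control problems in $H^s$

Given tolerances $\tau_\varepsilon\in[0,\infty]$, we consider

$$\left.\begin{aligned}\min\quad&j(z_\varepsilon(T))+\tfrac\beta2\|\ell-\ell_d\|^2_{H^s}\\\text{s.t.}\quad&\ell\in H^s,\quad z_\varepsilon\text{ is the viscous solution for }\ell,\\&\operatorname{dist}\big(\ell(t)-\nabla\mathcal E(z_\varepsilon(t)),K\big)\le\tau_\varepsilon\quad\text{for }t\in\{0,T\}.\end{aligned}\right\}\tag{OCP$_\varepsilon$}$$

In [KMS21], the tolerance is $0$ at $t=0$ and $\varepsilon^{1/8}$ at $t=T$. The constant load $\nabla\mathcal E(z_0)$ is always feasible, and $z_\varepsilon$ depends continuously on $\ell$ with respect to uniform convergence. So the direct method yields a minimizer, with or without an exact initial constraint. We denote the optimal values of (OCP$_\varepsilon$) and (OCP) by $V_\varepsilon$ and $V$. *Accumulation points* refer to weak convergence of the loads in $H^s$ and convergence of the states as in Theorem 3.2.

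**Theorem 6.1** (Main result – convergence of global minimizers)**.** *Let $\sqrt\varepsilon\le\tau_\varepsilon\to0$. Suppose that (OCP) has a global minimizer whose state is a Lipschitz solution $z$, and that one of the following holds:*

*(a) $s\le2$;*

*(b) $z\in H^{s-1}$;*

*(c) $\mathcal E$ is a quadratic polynomial near $z([0,T])$.*

*Then $V_\varepsilon\to V$. Every sequence of global minimizers of (OCP$_\varepsilon$) with $\varepsilon\searrow0$ has an accumulation point. Each such point is a global minimizer of (OCP), and the loads converge strongly in $H^s$ along the corresponding subsequence. If $s<3/2$, the same is true with tolerance $0$ at $t=0$.*

*Proof.* We follow the argument of [KMS21, Theorem 6.3]. Apply Theorem 4.2 with $k=\max\{1,s-1\}$ in cases (a) and (b), and use its last assertion in case (c). For the exact initial constraint, use Corollary 4.3. The resulting loads are feasible for small $\varepsilon$, and their costs tend to $V$. Hence $\limsup V_\varepsilon\le V$.

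Optimal loads $\ell_\varepsilon$ are therefore bounded in $H^s$, and accumulation points exist by Theorem 3.2. Each accumulation point $(\ell,S,\hat t,\hat z)$ is feasible for (OCP), since $\tau_\varepsilon\to0$ and $K$ is closed. Along the corresponding subsequence,

$$V\le j(\hat z(S))+\tfrac\beta2\|\ell-\ell_d\|_{H^s}^2\le\liminf V_\varepsilon\le\limsup V_\varepsilon\le V.$$

This proves optimality and, as the sequence was arbitrary, $V_\varepsilon\to V$. It also shows that $\|\ell_\varepsilon-\ell_d\|_{H^s}\to\|\ell-\ell_d\|_{H^s}$, which gives strong convergence. □

**Theorem 6.2** (Sharpness)**.** *In each of the following cases there are data, with smooth $\mathcal E$, polynomial $\ell_d$ and $j=\frac12|\cdot-z_d|^2$, such that*

$$V=0<\liminf_{\varepsilon\searrow0}V_\varepsilon$$

*and no accumulation point of viscous minimizers is optimal for (OCP). This holds for all $\beta>0$ and all tolerances $\tau_\varepsilon$.*

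*(a) $k\ge3/2$ and $s>k+1$. Here $n=2$, $\mathcal R=|\cdot|$, and one optimal state is a Lipschitz solution in $H^k$.*

*(b) $s>3/2$. Here $n=2$, and an optimal state jumps.*

*(c) $s>3/2$, and the initial constraint is imposed exactly. Here $n=1$, and one optimal state is affine in time.*

*Proof.* For (a), choose a non-integer $\nu\in(k-\frac12,s-\frac32)$ and the data of Section 5.3. Then $\nu>1$ and $z^*\in C^1\cap H^k$. For (b) and (c), take the data of Section 5.2 and Example 5.1. In each case, let $\ell_d$ be the given load and $z_d$ the end state of the given solution.

This solution is feasible and has cost zero. So $V=0$, and every minimizer has load $\ell_d$ and end state $z_d$. If either assertion failed, there would be feasible viscous pairs with $\ell_\varepsilon\rightharpoonup\ell_d$ in $H^s$ and $z_\varepsilon(T)\to z_d$.

In case (a), the loads would converge in $C^q$ for $\nu+1<q<s-\frac12$, contradicting Theorem 5.4. In cases (b) and (c), they would converge in $C^1$, contradicting Proposition 5.2 and Example 5.1. □

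**Remark 6.3.** Let $k\ge3/2$ and $\sqrt\varepsilon\le\tau_\varepsilon\to0$. The two theorems show that the approximation is correct for all problems with an optimal state in $W^{1,\infty}\cap H^k$ if and only if $s\le k+1$. If the optimal velocity has bounded variation, then $z\in H^k$ for all $k<3/2$, so every $s<5/2$ is admissible. We have not decided whether the Lipschitz assumption alone suffices for $2<s\le5/2$, nor whether the counterexamples can be realized with $\ell_d=0$.

## A Appendix: Inequalities for Hölder norms

Let $\|\cdot\|_q$ be the norm of $C^q([-1,1])$, and let $m\in\mathbb N_0$ and $0<\theta<1$. The norm $\|u\|_{m+\theta}$ is equivalent to the sum of $\|u\|_0$ and the $\theta$-Hölder seminorm of $u^{(m)}$. For $q>0$, $0\le q'\le q$ and $0\le i\le m$,

$$\|u\|_{q'}\le C\|u\|_0^{1-q'/q}\|u\|_q^{q'/q},\tag{A.1}$$

$$\|uv\|_q\le C\big(\|u\|_0\|v\|_q+\|u\|_q\|v\|_0\big),\tag{A.2}$$

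$$\|u^{(i)}v^{(m-i)}\|_\theta\le C\big(\|u\|_0\|v\|_{m+\theta}+\|u\|_{m+\theta}\|v\|_0\big).\tag{A.3}$$

If $\|u\|_1\le C_1$ and $\Psi$ is defined on the closed ball of radius $C_1$, then

$$\|\Psi\circ u\|_q\le C(C_1,q)\,\|\Psi\|_{C^q}\big(1+\|u\|_q\big).\tag{A.4}$$

For (A.1), (A.2) and (A.4), see [Hör76, Appendix A]. Inequality (A.3) follows from (A.2), (A.1) and Young's inequality.
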